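# Uniqueness of the ℓ¹ Estimate of Spectral Lines: A Sharp Bound for Almost All Data and the Case of Generic Sampling

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the uniqueness of the minimizer of a least-squares criterion penalized by the ℓ¹-norm of complex variables. Suppose that there are $N$ data points and that any $N$ atoms of the dictionary are linearly independent. Bourguignon, Carfantan and Idier proved that at most one minimizer then has $N/2$ or fewer nonzero components.

Under the same hypothesis, we prove that a minimizer with at most $2N-2$ nonzero components is the only minimizer, for almost all data and all but finitely many values of the regularization parameter. With the bound $2N-3$, no value of the parameter has to be excluded. The bound $2N-2$ is optimal. It also holds for Hermitian minimizers when the data are real and the dictionary is conjugate symmetric.

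We then consider a high-resolution dictionary of cisoids, with generic sampling instants and a generic frequency step. Here the results hold for all data and all values of the parameter, with no sparsity assumption. Unless the residual is concentrated on one sample, the set of minimizers is a point or a segment, and real data have exactly one Hermitian minimizer.

*Index Terms*—Basis Pursuit, inverse problems, irregular sampling, sparse representations, spectral analysis, uniqueness.

## I. INTRODUCTION

Spectral lines can be estimated from $N$ irregularly spaced samples by fitting a large number of cisoids under an ℓ¹ penalty on their complex amplitudes [1]. This is a *Basis Pursuit De-Noising* problem [2]. The criterion is convex but not strictly convex, so one must ask whether it defines a single spectrum. Conditions based on mutual coherence are of little use, since neighboring atoms are almost collinear.

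Bourguignon *et al.* [1] relied instead on the *Unique Representation Property* (URP) [3], which requires any $N$ atoms to be linearly independent. Their Property 2 states that two distinct minimizers have more than $N$ nonzero components in total. Hence at most one minimizer has $N/2$ or fewer. This singles out a sparsest minimizer, but leaves room for denser ones.

Uniqueness has since received much attention. For real variables, Tibshirani [4] showed that atoms in general position give a unique minimizer for all data. With complex variables, the problem is a group lasso with groups of size two, and three kinds of results are available.

- Roth and Fischer [5] gave a rank test. In our setting, it applies when the spectrum of the residual attains its upper bound at no more than $N$ frequencies.
- Zhou and Min [6] and Mishkin and Pilanci [7] extended general position to groups. Their conditions imply uniqueness for all data. We shall see that no such condition can hold for a high-resolution dictionary of cisoids.
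- Necessary and sufficient conditions are known for a given instance [7], [8]. They can be tested on a computed solution, but do not tell for which data they are met.

Statements for almost all data exist for neighboring questions: the differentiability of the group lasso fit [9], the necessity of the rank test for real variables [10], and noise-free ℓ⁰ minimization beyond $N/2$ [11]. Debarre *et al.* [12] characterized uniqueness for real measures observed through consecutive Fourier coefficients, which corresponds to regular sampling.

This paper contributes two results which, to our knowledge, are new.

- Under the URP alone, for almost all data and all but finitely many values of the regularization parameter, $N/2$ can be replaced by $2N-2$, and the conclusion becomes uniqueness among *all* minimizers. This bound is optimal. The restriction to almost all data cannot be removed.
- For cisoids with generic sampling instants and frequency step, we obtain a result for *all* data. Unless the residual is concentrated on one sample, the minimizers form a point or a segment, and real data have exactly one Hermitian minimizer. The exception is ruled out by an explicit inequality on the data.

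The first proof combines a semialgebraic dimension count, as in [9], with two ideas from phase retrieval: splitting the atoms into two families [13], and complexifying the modulus constraints [14]. The second uses the dominant-term method of Newton polygons and tropical geometry [15].

Section II sets the problem and recalls the structure of the set of minimizers. Section III treats dictionaries with the URP, and Section IV treats cisoids. The longer proofs are in the appendices.

## II. STATEMENT AND OPTIMALITY CONDITIONS

### A. The Penalized Criterion

Let $\mathbf A$ be a complex $N\times M$ matrix with columns $\boldsymbol a_k$, where $M>N\ge2$. For $\boldsymbol y\in\mathbb C^N$ and $\lambda>0$, we minimize
$$H(\boldsymbol x)=\tfrac12\|\boldsymbol y-\mathbf A\boldsymbol x\|^2+\lambda\sum_k|x_k|,\qquad \boldsymbol x\in\mathbb C^M. \tag{1}$$
In spectral analysis, $\mathbf A$ is the matrix $\mathbf W$ with columns
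$$\boldsymbol w_k=N^{-1/2}\,[\exp(j2\pi k\delta t_n)]_{n=0,\dots,N-1},\qquad k=-P,\dots,P,$$
where $t_0<\dots<t_{N-1}$ are the sampling instants and $\delta=f_{\max}/P$ is the frequency step.

### B. Structure of the Set of Minimizers

The facts in this subsection are standard [5], [7], [9]. By strict convexity of the squared norm, all minimizers have the same residual, which we write $\boldsymbol y-\mathbf A\hat{\boldsymbol x}=\lambda\boldsymbol z$. Define
$$p_k=\boldsymbol a_k^\dagger\boldsymbol z,\qquad \boldsymbol b_k=p_k\boldsymbol a_k,\qquad E=\{k:|p_k|=1\}.$$
We call $E$ the *saturated set*. The optimality conditions [1, Property 1] say that $|p_k|\le1$ for all $k$, and that the minimizers are the vectors $\hat x_k=c_kp_k$, where $\boldsymbol c\ge0$ is supported by $E$ and
$$\boldsymbol y=\lambda\boldsymbol z+\sum_{k\in E}c_k\boldsymbol b_k. \tag{2}$$
Conversely, take any $\boldsymbol z$ with $\max|p_k|\le1$ and any $\boldsymbol c\ge0$ supported by its saturated set. Then $(c_kp_k)_k$ is a minimizer for the data (2).

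A *relation* is a real vector $\boldsymbol d$, supported by $E$, such that $\sum d_k\boldsymbol b_k=\mathbf 0$. We identify each minimizer with its vector $\boldsymbol c$.

*Lemma 1:*

- (a) The difference of two minimizers is a relation.
- (b) If there is a nonzero relation, some minimizer has fewer than $\operatorname{card}E$ nonzero components.
- (c) If $\operatorname{card}E\ge2N$, there is a nonzero relation, and a minimizer with at least $2N-1$ nonzero components is not the only one.

*Proof:* Item (a) follows from (2). For (b), if $\boldsymbol c$ has support $E$, move it along the relation until a component vanishes.

For (c), note that $\boldsymbol z^\dagger\boldsymbol b_k=1$ on $E$. The $\boldsymbol b_k$ thus lie in the real space $\{\boldsymbol b:\Im(\boldsymbol z^\dagger\boldsymbol b)=0\}$, of dimension $2N-1$. Choose $2N-1$ indexes in the support of $\boldsymbol c$ and one more index $\ell\in E$. They carry a nonzero relation $\boldsymbol d$, and we may assume $d_\ell\ge0$. Then $\boldsymbol c+\varepsilon\boldsymbol d$ is a minimizer for small $\varepsilon>0$. ∎

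### C. Real-Valued Data

We call $\mathbf A$ *conjugate symmetric* if its columns are indexed by $-P,\dots,P$ and $\boldsymbol a_{-k}=\boldsymbol a_k^*$. This holds for $\mathbf W$. If $\boldsymbol y$ is also real, $H$ is invariant under $\boldsymbol x\mapsto\boldsymbol x^H$, where $x^H_k=x_{-k}^*$. By convexity, there is a *Hermitian* minimizer, that is, one with $\hat{\boldsymbol x}^H=\hat{\boldsymbol x}$.

In this case $\boldsymbol z$ is real, $E=-E$ and $\boldsymbol b_{-k}=\boldsymbol b_k^*$. Hermitian minimizers correspond to even vectors $\boldsymbol c$. The even and odd parts of a relation are again relations.

## III. UNIQUENESS CONDITIONS UNDER THE URP

### A. A Dimension Bound

The vectors $\boldsymbol b_k$ depend on the residual, so the URP does not make more than $N$ of them independent. It does imply that dependence is rare. For a set $E$ of $L\ge1$ indexes, let $V_E$ be the set of $\boldsymbol z\in\mathbb C^N$ such that $|\boldsymbol a_k^\dagger\boldsymbol z|=1$ on $E$ and the vectors $(\boldsymbol a_k^\dagger\boldsymbol z)\boldsymbol a_k$, $k\in E$, are linearly dependent over $\mathbb R$. In this section, dimensions are those of real semialgebraic sets.

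*Lemma 2:* Let $\mathbf A$ satisfy the URP.

- (i) $\dim V_E\le\max(1,\,2N-1-L)$.
- (ii) If $\mathbf A$ is conjugate symmetric and $E=-E$ has $L_+$ nonnegative elements, then $\dim(V_E\cap\mathbb R^N)\le\max(0,\,N-1-L_+)$.

*Proof:* See Appendix I. ∎

### B. The Bound $2N-2$

*Property 1:* Let $\mathbf A$ satisfy the URP. For Lebesgue-almost every $\boldsymbol y\in\mathbb C^N$, the following holds.

- (i) For every $\lambda>0$, a minimizer with at most $2N-3$ nonzero components is the only minimizer.
- (ii) For all but finitely many $\lambda>0$, a minimizer with at most $2N-2$ nonzero components is the only minimizer. Moreover, for these $\lambda$, the minimizer is unique if and only if $\operatorname{card}E\le2N-1$.

The conclusions of (ii) also hold for any prescribed $\lambda$ and almost every $\boldsymbol y$.

*Proof:* We use standard facts on semialgebraic sets [16, Ch. 2]: polynomial maps do not increase dimension, and a set of dimension lower than the ambient one is Lebesgue null.

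Let $\mathcal D_K$ be the semialgebraic set of data for which, at $\lambda=1$, there is a nonzero relation and some minimizer has at most $K$ nonzero components. Let $\boldsymbol y\in\mathcal D_K$ and $L=\operatorname{card}E$. By (2) and Lemma 1(b),
$$\boldsymbol y=\boldsymbol z+\sum_{k\in\mathcal K}c_k(\boldsymbol a_k^\dagger\boldsymbol z)\boldsymbol a_k,$$
with $\boldsymbol z\in V_E$, $\mathcal K\subset E$ and $\operatorname{card}\mathcal K\le\min(K,L-1)$. There are finitely many pairs $(E,\mathcal K)$, so Lemma 2(i) gives
$$\dim\mathcal D_K\le\max_L\big\{\max(1,2N-1-L)+\min(K,L-1)\big\}\le\max(K+1,\,2N-2). \tag{3}$$

The problems $(\boldsymbol y,\lambda)$ and $(\boldsymbol y/\lambda,1)$ have the same $\boldsymbol z$ and proportional minimizers. Hence, if $\boldsymbol y\notin\lambda\mathcal D_K$ and some minimizer has at most $K$ nonzero components, there is no nonzero relation. That minimizer is then the only one, by Lemma 1(a).

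By (3), $\bigcup_{\lambda>0}\lambda\mathcal D_{2N-3}$ has dimension at most $2N-1$. This proves (i).

Likewise, each set $\lambda\mathcal D_{2N-2}$ is null, and $\{(\boldsymbol y,\lambda):\boldsymbol y\in\lambda\mathcal D_{2N-2}\}$ has dimension at most $2N$. An infinite fiber of the latter set above $\boldsymbol y$ contains an interval. The data with an infinite fiber therefore form a set of dimension at most $2N-1$.

It remains to prove the criterion in (ii) when $\boldsymbol y\notin\lambda\mathcal D_{2N-2}$. If $\operatorname{card}E\le2N-1$, a nonzero relation would give a minimizer with at most $2N-2$ nonzero components, by Lemma 1(b). This is impossible, so the minimizer is unique. If $\operatorname{card}E\ge2N$, there is a nonzero relation, so every minimizer has at least $2N-1$ nonzero components. Lemma 1(c) then excludes uniqueness. ∎

Item (i) covers any rule that selects $\lambda$ from the data. Item (ii) reduces the uniqueness test to a count of saturated frequencies.

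Real data form a null subset of $\mathbb C^N$, so they need a separate statement.

*Property 2:* Let $\mathbf A$ be conjugate symmetric and satisfy the URP. For almost every $\boldsymbol y\in\mathbb R^N$ and all but finitely many $\lambda$, a Hermitian minimizer with at most $2N-2$ nonzero components is the only minimizer in $\mathbb C^M$. The same holds for any prescribed $\lambda$ and almost every $\boldsymbol y\in\mathbb R^N$.

*Proof:* Consider the real data for which, at $\lambda=1$, there is both such a minimizer and a nonzero relation. The support of the minimizer has at most $\min(N-1,L_+)$ nonnegative indexes. By (2), $\boldsymbol y-\boldsymbol z$ is a real combination of that many vectors $\Re(\boldsymbol b_k)$. By Lemma 2(ii), these data form a set of dimension at most
$$\max(0,N-1-L_+)+\min(N-1,L_+)=N-1.$$
The scaling and fiber arguments of the previous proof now apply in $\mathbb R^N$. ∎

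With $N=514$, as in the simulations of [1], the sparsity bound thus rises from $257$ to $1026$.

## IV. PROPERTIES FOR HIGH-RESOLUTION SPECTRAL ANALYSIS

From now on, $\mathbf A=\mathbf W$ and $P\ge N$.

### A. Spike Residuals and Optimality of the Bound

Let $\boldsymbol e_n$ be the $n$th canonical vector. We say that the residual is a *spike* if $\boldsymbol z=\sqrt N e^{j\theta}\boldsymbol e_n$ for some $n$ and $\theta$. All frequencies are then saturated, and
$$\boldsymbol b_k=e^{j\theta}N^{-1/2}\,[\exp(j2\pi k\delta(t_m-t_n))]_{m}. \tag{4}$$
If $\boldsymbol z$ has at most one nonzero component and is not of this form, then $E$ is empty and $\mathbf 0$ is the only minimizer.

Let $\Delta(\boldsymbol y)$ be the difference between the largest and the second largest of the numbers $|y_n|$. For a spike, (2) and (4) give $|y_n|\ge|y_m|+\lambda\sqrt N$ for all $m\ne n$. Therefore the residual is never a spike when
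$$\lambda\sqrt N>\Delta(\boldsymbol y). \tag{5}$$

*Property 3:* Let $v_m=\exp(j2\pi\delta(t_m-t_0))$. Suppose that the $2N-1$ numbers $1,v_1^{\pm1},\dots,v_{N-1}^{\pm1}$ are distinct, which holds if $\delta(t_{N-1}-t_0)<1/2$. For every $\lambda>0$:

- on a nonempty open subset of $\mathbb C^N$, there are several minimizers, one of which has $2N-1$ nonzero components;
- on a nonempty open subset of $\mathbb R^N$, there are several Hermitian minimizers, one of which has $2N-1$ nonzero components.

*Proof:* Take $\boldsymbol z=\sqrt N\boldsymbol e_0$. Let $\boldsymbol d$ be a relation supported by $|k|\le N-1$. Then $\sum d_kv^k$ vanishes at each $v_m$ and, by conjugation, at each $v_m^{-1}$. These are $2N-1$ distinct points, so $\boldsymbol d=\mathbf 0$. The vectors $\boldsymbol b_k$, $|k|\le N-1$, are thus a real basis of the space of vectors whose first component is real.

It follows that the data
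$$\boldsymbol y=e^{j\theta}\Big(\lambda\boldsymbol z+\sum_{|k|\le N-1}c_k\boldsymbol b_k\Big),\qquad c_k>0,\quad\theta\in\mathbb R,$$
fill an open set, and Lemma 1(c) applies to them.

For $\theta=0$ and even $\boldsymbol c$, these data fill an open subset of $\mathbb R^N$. The $N+1$ vectors $\Re(\boldsymbol b_k)$, $0\le k\le N$, are dependent. This yields a nonzero even relation $\boldsymbol d$ supported by $|k|\le N$, with $d_N\ge0$. Then $\boldsymbol c+\varepsilon\boldsymbol d$ is another Hermitian minimizer for small $\varepsilon>0$. ∎

So $2N-2$ cannot be increased in Properties 1 and 2. Also, no condition that guarantees uniqueness for all data can hold for such a matrix $\mathbf W$.

### B. Regular Sampling Case

Let $t_n=nT_s$ and $f_{\max}<1/(2T_s)$. Then $\mathbf W$ satisfies the URP [1, Property 3].

*Property 4:* For almost every $\boldsymbol y$ in $\mathbb C^N$ or in $\mathbb R^N$, and all but finitely many $\lambda$, the minimizer is unique unless the residual is a spike.

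*Proof:* We count zeros as in [12]. If $\boldsymbol z$ has at least two nonzero components, $|\sum_nz_ne^{-j2\pi fnT_s}|^2$ is a nonconstant trigonometric polynomial in $f$ of degree at most $N-1$. Hence $\operatorname{card}E\le2N-2$, and Properties 1 and 2 apply. ∎

Regular sampling also shows that a null set of data must be excluded in Section III. Let $N=2R-1$, let $M=2P+1$ be a multiple of $R$, and let $\delta T_s=1/M$. Take $\boldsymbol z=\sqrt N\boldsymbol e_{R-1}$. By (4), the sum of the $\boldsymbol b_k$ over any residue class modulo $M/R$ equals $RN^{-1/2}\boldsymbol e_{R-1}$. Each class thus gives a minimizer for the same real data, with $R=(N+1)/2$ nonzero components.

### C. Irregular Sampling Case

For generic instants, neither an exceptional set of data nor a sparsity assumption is needed.

*Property 5:* Given $N$ and $P\ge N$, there is a finite union $\mathcal T$ of hyperplanes of $\mathbb R^N$, defined by homogeneous linear equations with integer coefficients, with the following property. If $(t_0,\dots,t_{N-1})\notin\mathcal T$, then for all $f_{\max}$ outside a set of isolated values, $\mathbf W$ satisfies the URP, and the statements below hold for every $\boldsymbol y\in\mathbb C^N$ and every $\lambda>0$.

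- (i) If the residual has $s\ge2$ nonzero components, then $\operatorname{card}E\le2s$.
- (ii) If the residual is not a spike, the set of minimizers is a point or a segment.
- (iii) If the residual is not a spike and $\boldsymbol y$ is real, there is exactly one Hermitian minimizer.
- (iv) If the residual is a spike, the supports of two distinct minimizers cover at least $2N$ frequencies.

*Proof:* See Appendix II. ∎

Instants that are linearly independent over $\mathbb Q$ never belong to $\mathcal T$. The conclusions of (ii) and (iii) hold under condition (5), which can be checked before any optimization. In case (iii), all minimizers have the same Hermitian part. They therefore define the same real signal $\Re\sum_k\hat x_k\exp(j2\pi k\delta t)$ at every time $t$.

Property 3 shows that spikes must be set aside in (iii). The following example shows that the bound in (i) is attained, that segments occur in (ii), and that the word "Hermitian" is needed in (iii).

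Let $N=P=3$. Suppose that the three gaps between pairs of instants are distinct and smaller than $1/(4\delta)$, which is an open condition. The cosines $\chi_1,\chi_2,\chi_3$ of $2\pi\delta$ times these gaps are distinct and positive. For $\{i,l,m\}=\{1,2,3\}$, set
$$\nu_i=\frac{1/2+(\chi_l+\chi_m)/2+\chi_l\chi_m}{(\chi_i-\chi_l)(\chi_i-\chi_m)}.$$
By Lagrange interpolation, $\sum\nu_i=1$, $\sum\nu_i\chi_i=-1/2$ and $\sum\nu_i\chi_i^2=1/2$.

Exactly one $\nu_i$ is negative, so the three numbers $\nu_i/(\chi_i-1)$ have a positive product. They are therefore the pairwise products of the components of a real vector $\boldsymbol z/\sqrt3$. With $T_k$ the Chebyshev polynomials,
$$|p_k|^2=\frac{\|\boldsymbol z\|^2}3+2\sum_i\nu_i\frac{T_k(\chi_i)}{\chi_i-1}.$$
For $k=0,1,2$, the quotients $(T_{k+1}-T_k)/(\chi-1)$ are $1$, $2\chi+1$ and $4\chi^2+2\chi-1$. Hence $|p_0|<|p_1|=|p_2|=|p_3|$. After rescaling $\boldsymbol z$, we get $E=\{\pm1,\pm2,\pm3\}$. By Lemma 1(c), the real data $\lambda\boldsymbol z+\sum_{k\in E}\boldsymbol b_k$ have several minimizers.

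## V. CONCLUSION

Under the URP, and outside a null set of pairs $(\boldsymbol y,\lambda)$, complex ℓ¹ minimizers are unique up to the optimal sparsity level $2N-2$. For cisoids with generic instants and frequency step, all real data satisfying (5) determine a single Hermitian spectrum, whatever its sparsity.

Two points are left open. The hyperplanes and the isolated values in Property 5 come from an elimination argument and are not given explicitly. Also, we have not described all the data for which the set of minimizers in Property 5(ii) is a proper segment.

## APPENDIX I
## PROOF OF LEMMA 2

Two classical facts are used.

- The real points of a complex algebraic set of dimension $r$ form a set of real dimension at most $r$ (see [14, Sec. 3.1]).
- A complex projective variety of dimension $r\ge1$ meets every hypersurface, and the intersection has dimension at least $r-1$ [17, Th. I.7.2].

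Below, dimensions are complex.

*Item (i):* For $\boldsymbol z,\boldsymbol z'\in\mathbb C^N$, set
$$p_k=\boldsymbol a_k^\dagger\boldsymbol z,\qquad q_k=\boldsymbol a_k^{\mathrm t}\boldsymbol z',\qquad \boldsymbol g_k=(p_k\boldsymbol a_k,\,q_k\boldsymbol a_k^*)\in\mathbb C^{2N}.$$
Let $X$ be the algebraic set of pairs such that $p_kq_k=1$ on $E$ and the $\boldsymbol g_k$, $k\in E$, are dependent. When $\boldsymbol z'=\boldsymbol z^*$, we have $q_k=p_k^*$ and $\boldsymbol g_k=(\boldsymbol b_k,\boldsymbol b_k^*)$. So $V_E$ embeds in the real points of $X$, in the coordinates $(\boldsymbol z+\boldsymbol z')/2$ and $(\boldsymbol z-\boldsymbol z')/(2j)$. It suffices to bound $\dim X$.

Let $Y\subset\mathbb P^{N-1}\times\mathbb P^{N-1}$ be the closed set where the products $p_kq_k$, $k\in E$, are all equal and the $\boldsymbol g_k$ are dependent. The natural map $X\to Y$ has fibers of dimension at most one. Let $Y_0$ be the part of $Y$ where the products vanish. It is a hyperplane section of $Y$ in the Segre embedding.

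At a point of $Y_0$, let $I=\{k\in E:p_k=0\}$ and $J=\{k\in E:q_k=0\}$. These sets cover $E$. By the URP, each has at most $N-1$ elements.

Suppose that $I$ and $J$ are disjoint. Then $\boldsymbol g_k$ is a nonzero multiple of $(\mathbf 0,\boldsymbol a_k^*)$ for $k\in I$, and of $(\boldsymbol a_k,\mathbf 0)$ for $k\in J$. These vectors are independent by the URP, which contradicts the definition of $Y$. Hence $\operatorname{card}I+\operatorname{card}J\ge L+1$.

By the URP again, $Y_0$ lies in finitely many products of projective subspaces, each of dimension at most $2N-3-L$. It is empty if this number is negative. Thus $\dim Y\le\max(0,2N-2-L)$, and $\dim X\le\max(1,2N-1-L)$.

*Item (ii):* For real $\boldsymbol z$, we have $|p_k|^2=p_kp_{-k}$. If $\boldsymbol z\in V_E$, there is a nonzero relation that is even or odd. So one of the following two families is dependent:

- the vectors $p_k\boldsymbol a_k+p_{-k}\boldsymbol a_{-k}$, for $k\in E$, $k>0$, together with $\boldsymbol a_0$ if $0\in E$;
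- the vectors $p_k\boldsymbol a_k-p_{-k}\boldsymbol a_{-k}$, for $k\in E$, $k>0$.

Let $X\subset\mathbb C^N$ be the set where $p_kp_{-k}=1$ on $E$ and one family is dependent. Define $Y\subset\mathbb P^{N-1}$ in the same way, requiring only that the products be equal. The map $X\to Y$ is at most two-to-one. Let $Y_0$ be the section of $Y$ by the quadric on which one of these products vanishes.

At a point of $Y_0$, the set $I=\{k\in E:p_k=0\}$ meets every pair $\{k,-k\}\subset E$ and has at most $N-1$ elements. If $\operatorname{card}I=L_+$, it meets each pair exactly once. Each family then consists of nonzero multiples of at most $N-1$ distinct atoms, and is independent. This is a contradiction, so $\operatorname{card}I\ge L_++1$.

Therefore $Y_0$ has dimension at most $N-2-L_+$, and is empty if this number is negative. This gives $\dim X\le\max(0,N-1-L_+)$. ∎

## APPENDIX II
## PROOF OF PROPERTY 5

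The core of the proof is an algebraic statement.

*Lemma 3:* Let $u_0,\dots,u_{N-1}\in\mathbb C$ be algebraically independent over $\mathbb Q$. Let $S\subset\{0,\dots,N-1\}$ have at least two elements. For nonzero complex numbers $\xi_n,\eta_n$, $n\in S$, set
$$\alpha_n(k)=\xi_nu_n^k,\quad \beta_n(k)=\eta_nu_n^{-k},\quad p_k=\sum_{n\in S}\alpha_n(k),\quad q_k=\sum_{n\in S}\beta_n(k).$$
Let $E$ be a finite set of integers on which $p_kq_k=1$, and consider the rows
$$\boldsymbol\rho_k=\big([q_k\alpha_n(k)]_{n\in S},\ [p_k\beta_n(k)]_{n\in S}\big),\qquad k\in E.$$
Then the space $\mathcal R=\{\boldsymbol d\in\mathbb C^E:\sum d_k\boldsymbol\rho_k=\mathbf 0\}$ has dimension at most one. If $\boldsymbol\xi=\boldsymbol\eta$ and $E=-E$, it contains no nonzero even vector.

Subsections A–C prove the lemma, and Subsection D deduces Property 5.

### A. Degrees and Reduced Rows

Give $u_n$ the weight $2^n$. The weighted degree on $\mathbb Q(u_0,\dots,u_{N-1})$ is the opposite of a real-valued valuation, and such a valuation extends to every extension field [18, Ch. 2 and 3]. We obtain a map $\deg:\mathbb C\to\mathbb R\cup\{-\infty\}$, finite except at $0$, such that
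$$\deg(ab)=\deg a+\deg b,\qquad \deg(a+b)\le\max(\deg a,\deg b),\qquad \deg u_n=2^n.$$
It vanishes on the nonzero rationals. A number $a$ of degree at most $0$ has a class $\langle a\rangle$ in the residue field, which has characteristic zero. This class is nonzero if and only if $\deg a=0$.

Divide each row of a matrix by a number $\omega_k\neq0$ so that all entries have degree at most $0$, and take classes. This gives the *reduced rows*. A nonzero dependence $\boldsymbol d$ among the rows can be scaled so that $\max\deg(d_k\omega_k)=0$. Then $\tilde d_k=\langle d_k\omega_k\rangle$ is a nonzero dependence among the reduced rows.

We say that a reduced row *opens* a column if it is nonzero there while all rows of smaller index vanish there. Such a row cannot be the last one in the support of a dependence. Symmetrically, a row that *closes* a column cannot be the first one.

Extend $\deg\alpha_n(\kappa)$ and $\deg\beta_n(\kappa)$ to affine functions of a real variable $\kappa$, with slopes $2^n$ and $-2^n$. Let $I(\kappa)$ and $J(\kappa)$ be the sets of indexes at which they are maximal. For $\kappa<\kappa'$,
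$$\max I(\kappa)\le\min I(\kappa'),\qquad \min J(\kappa)\ge\max J(\kappa'). \tag{6}$$
The function
$$h(\kappa)=\max_n\deg\alpha_n(\kappa)+\max_n\deg\beta_n(\kappa)$$
is convex and piecewise affine.

Each half of $\boldsymbol\rho_k$ sums to $1$, so its largest degree is nonnegative. These two largest degrees add up to $h(k)$. Thus $h\ge0$ on $E$, and there are two types of rows.

- (R1) If $h(k)=0$, take $\omega_k=1$. The halves of the reduced row have supports $I(k)$ and $J(k)$.
- (R2) If $h(k)>0$, take for $\omega_k$ an entry of maximal degree, which is positive. Each half of the reduced row sums to zero. It is either zero or has support $I(k)$, respectively $J(k)$. At least one half is nonzero.

Call $k\in E$ *inner* if $h$ vanishes on a neighborhood of $k$.

### B. The Case Without an Inner Index

Suppose that the reduced rows have a nonzero dependence. Since they are nonzero, its support has distinct extreme indexes $k<k'$.

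By (6), a row that has two nonzero entries in the same half both opens and closes a column. Hence rows $k$ and $k'$ are of type (R1), and their sets $I$ and $J$ are singletons. So $h$ is affine near $k$ and near $k'$. Both slopes are nonzero, since neither index is inner.

By convexity, the slope is negative at $k$ and positive at $k'$, and $h<0$ in between. No element of $E$ lies in between, so the two reduced rows are proportional. Then $I(k)=I(k')$ and $J(k)=J(k')$, and the two slopes are equal. This contradiction shows that $\mathcal R=\{\mathbf 0\}$.

### C. The Case With an Inner Index

*1) Change of Columns:* Now $h\ge0$ everywhere, and its zero set is an interval $[\kappa_-,\kappa_+]$ with nonempty interior. It is bounded because $\operatorname{card}S\ge2$. Inside it, both maxima that define $h$ are affine, with opposite slopes. So $I=J=\{o\}$ there, for a fixed index $o$.

For $n\in S\setminus\{o\}$, set
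$$F_n=\alpha_n/\alpha_o,\quad G_n=\beta_n/\beta_o,\quad F=\sum F_n,\quad G=\sum G_n,\quad \gamma=1-(\xi_o\eta_o)^{-1}.$$
On $E$, the equation $p_kq_k=1$ reads
$$\gamma+F+G+FG=0. \tag{7}$$
At an inner index, all $F_n$ and $G_n$ have negative degree. Hence $\deg\gamma<0$.

We call $\gamma$, the $F_n$ and the $G_n$ *terms*. Their degrees have slopes $0$, $2^n-2^o$ and $2^o-2^n$, which are all distinct. The *rising* terms are the $F_n$ with $n>o$ and the $G_n$ with $n<o$. The other $F_n$ and $G_n$ are *falling*. Every rising $F_n$ has slope at least $2^o$, so it is steeper than every rising $G_n$.

Every $\boldsymbol d\in\mathcal R$ satisfies $\sum d_k=0$, because each half-row sums to $1$. So $\boldsymbol d$ remains a dependence if we delete the two columns of index $o$ and append a constant column $\gamma$. The new matrix has one column per term, with entries
$$\gamma,\qquad F_n/(1+F),\qquad G_n/(1+G).$$
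We reduce this matrix. From here on, an *entry* of a reduced row means a nonzero one.

*2) Inner Rows:* Let $k$ be inner, and let $\mu<0$ be the largest degree of the $F_n(k)$ and $G_n(k)$. Then $\langle1+F\rangle=\langle1+G\rangle=1$ and $\deg FG<\mu$. By (7), $\deg\gamma\le\mu$.

Take $\omega_k$ of degree $\mu$. The reduced row is supported by the terms of maximal degree at $k$, and it sums to zero by (7). So at least two terms are maximal, and the steepest of them is not maximal at any smaller index. Consequently, the inner rows are independent.

*3) Outer Rows:* For $k\notin(\kappa_-,\kappa_+)$, keep $\omega_k$ as in (R1) and (R2). Column $\gamma$ then reduces to zero. By (6), the row involves only rising terms if $k\ge\kappa_+$, and only falling terms if $k\le\kappa_-$. It is still nonzero: in type (R2) some half had at least two entries, and at $\kappa_\pm$ we have $I\cup J\ne\{o\}$.

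Let $\varphi(\kappa)$ and $\psi(\kappa)$ be the largest degrees of the rising $F_n$ and of the rising $G_n$. Let $\kappa_F$ and $\kappa_G$ be their zeros. If there is no such term, the function is $-\infty$ and its zero is taken to be $+\infty$. Then $\kappa_+=\min(\kappa_F,\kappa_G)$. We make four observations on the rows with $k\ge\kappa_+$.

- (O1) A row with two $F$ entries, or with two $G$ entries, opens a column. Indeed, a rising $F_n$ appears in a row only at an index where its degree equals $\varphi$. Of two terms tied at $k$, the steeper one lies below $\varphi$ before $k$. The same holds for $G$ and $\psi$.
- (O2) If $k<\kappa_F$, there is no $F$ entry. If $k>\kappa_F$, then $o\notin I(k)$, and the $F$ entries sum to zero by (R2). The same holds for $G$ and $\kappa_G$.
- (O3) If $\kappa_F\ne\kappa_G$ and $k=\kappa_+$, the entries are all of one kind and sum to zero. Indeed, if $\kappa_F<\kappa_G$, then $\langle G\rangle=0$. So $\langle F\rangle=0$ by (7), and the entries are the nonzero $\langle F_n\rangle$. The other case is identical with $F$ and $G$ exchanged.
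- (O4) If $\kappa_G\le\kappa_F$, no row of index less than $\kappa_F$ contains a rising $F_n$. For outer rows this is known. For inner rows, note that $\varphi(\kappa_G)\le0=\psi(\kappa_G)$. Since $\varphi$ is steeper than $\psi$, we have $\varphi<\psi$ before $\kappa_G=\kappa_+$.

Suppose that a row $k\ge\kappa_+$ opens no column. By (O1), it has at most one entry of each kind.

If it had an $F$ entry, (O2) would give $k=\kappa_F$. But (O4) would exclude $\kappa_G\le\kappa_F$, and (O3) would exclude $\kappa_F<\kappa_G$. So the row has a single entry, of kind $G$, and $k=\kappa_G$ by (O2). Now (O3) excludes $\kappa_G<\kappa_F$. Equality is excluded too, since (R1) would then provide an $F$ entry. Hence $k=\kappa_G>\kappa_F$.

Thus at most one row with $k\ge\kappa_+$ opens no column. If it exists, call its index $k_+$ and its single entry $\sigma_+$. By (O2) and (O3), all rows with $\kappa_+\le k<k_+$ then sum to zero.

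Changing $k$ into $-k$ and exchanging $\boldsymbol\xi$ with $\boldsymbol\eta$ gives the mirror statement. At most one row with $k\le\kappa_-$ closes no column. If it exists, it has an index $k_-$ and a single entry $\sigma_-$, and all rows with $k_-<k\le\kappa_-$ sum to zero.

*4) End of the Proof of Lemma 3:* Let $\tilde{\boldsymbol d}$ be a nonzero dependence among the reduced rows. If its support meets $[\kappa_+,\infty)$, its last index is $k_+$. If it meets $(-\infty,\kappa_-]$, its first index is $k_-$. All other rows in the support sum to zero. Summing over all columns gives
$$\tilde d_{k_+}\sigma_++\tilde d_{k_-}\sigma_-=0, \tag{8}$$
where a missing index contributes zero.

If the first term vanished, so would the second. The support would then contain only inner rows, which are independent. So $k_+$ exists and $\tilde d_{k_+}\ne0$. Every nonzero $\boldsymbol d\in\mathcal R$ therefore has $d_{k_+}\ne0$, which proves $\dim\mathcal R\le1$.

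Finally, let $\boldsymbol\xi=\boldsymbol\eta$ and $E=-E$. Row $-k$ is row $k$ with the $F$ and $G$ columns exchanged, and we may take $\omega_{-k}=\omega_k$. Then $k_-=-k_+$ and $\sigma_-=\sigma_+$. For a nonzero even $\boldsymbol d\in\mathcal R$, (8) becomes $2\tilde d_{k_+}\sigma_+=0$. This is impossible in characteristic zero. ∎

### D. From Algebraic Independence to Sampling Schemes

Consider the set of $\boldsymbol u\in(\mathbb C\setminus\{0\})^N$ for which the conclusion of Lemma 3 fails for some $S$, $\boldsymbol\xi$, $\boldsymbol\eta$ and some $E\subset\{-P,\dots,P\}$. By quantifier elimination in algebraically closed fields [19, Sec. 3.2], it is a finite union of sets defined by polynomial equations and inequations over $\mathbb Q$.

By Lemma 3, none of these sets contains a point with algebraically independent coordinates. So each nonempty one satisfies a nontrivial equation, and their union lies in the zero set of a nonzero polynomial $\Pi_1$.

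Let $\Pi_2$ be the product of the maximal minors of the following matrices, whose columns are indexed by $k=-P,\dots,P$:

- the matrix with the $N$ rows $[u_n^{-k}]_k$;
- for each $n$, the matrix with the $2N-1$ rows $[v^k]_k$, where $v$ ranges over $1$ and the $(u_n/u_m)^{\pm1}$, $m\ne n$.

In each matrix, the numbers raised to the power $k$ have distinct degrees. By the rearrangement inequality, the expansion of each minor has exactly one term of maximal degree. So $\Pi=\Pi_1\Pi_2$ is a nonzero Laurent polynomial.

Let $\mathcal T$ be the union of the hyperplanes $(\boldsymbol r-\boldsymbol r')^{\mathrm t}\boldsymbol t=0$, where $\boldsymbol r\ne\boldsymbol r'$ range over the exponent vectors of $\Pi$. Substitute $u_n=\exp(-j2\pi\delta t_n)$. For $\boldsymbol t\notin\mathcal T$, $\Pi(\boldsymbol u)$ is a sum of exponentials in $\delta$ with distinct frequencies. It is a nonzero entire function, so its zeros are isolated. Fix $\delta=f_{\max}/P$ outside these zeros. The first matrix above is $\sqrt N\,\mathbf W$, so the URP holds.

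Suppose that the support $S$ of $\boldsymbol z$ has $s\ge2$ elements. Set $\xi_n=z_n/\sqrt N$ and $\eta_n=\xi_n^*$. Then $p_k=\boldsymbol w_k^\dagger\boldsymbol z$ and $q_k=p_k^*$, and the $n$th component of $\boldsymbol b_k$ is $p_ku_n^{-k}/\sqrt N$. By conjugation, any real dependence among the restrictions to $S$ of the $\boldsymbol b_k$, $k\in E$, belongs to $\mathcal R$. Since $\Pi_1(\boldsymbol u)\ne0$, these dependences form a space of dimension at most one.

The restrictions lie in a real space of dimension $2s-1$, which gives (i). Every relation is such a dependence, so Lemma 1(a) gives (ii). If $\boldsymbol y$ is real, then $\boldsymbol\xi=\boldsymbol\eta$ and $E=-E$. The difference of two Hermitian minimizers is an even relation, hence zero, which gives (iii). If $s\le1$ and the residual is not a spike, $\mathbf 0$ is the only minimizer, so (ii) and (iii) hold as well.

Lastly, let the residual be a spike at sample $n$. By (4) and conjugation, a relation satisfies $\sum d_kv^k=0$ for $v=1$ and for all $v=(u_n/u_m)^{\pm1}$. Since $\Pi_2(\boldsymbol u)\ne0$, a nonzero relation has at least $2N$ nonzero components. With Lemma 1(a), this gives (iv). ∎
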